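\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\title{A necessary and sufficient condition for the substitution principle
for linear spectral statistics of high-dimensional covariance matrices,
with applications to testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the substitution principle of Zheng, Bai and Yao, estimating the mean
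affects the central limit theorem for linear spectral statistics only by
turning the sample size $n$ into $n-1$. Their proof requires independent
components with four moments. We determine when the principle holds for an
arbitrary population with two moments and for any number $k$ of fitted
regressors, up to a fixed fraction of $n$. The statistics of the residual
covariance matrix are compared, on the same sample, with those of the
known-mean matrix built from $n-k$ observations. The difference tends to zero
in mean, for all bounded population covariance matrices, if and only if
$k\delta_n\to0$, where $\delta_n$ is a truncated variance of the quadratic
forms of one observation. For bounded $k$ this is the condition that
characterizes the Mar\v{c}enko--Pastur law, and i.i.d.\ components need only a
finite variance. The criterion becomes $k=o(n)$ for independent components
with four moments, and $k=o(n^{a/2-1})$ for tail index $a\in(2,4)$.
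Non-asymptotic error bounds and a two-sample version are also proved, and are
applied to two likelihood ratio tests.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be independent $p$-dimensional observations of the form
\begin{equation}\label{model}
 x_j=\Theta d_j+\Gamma X_j,\qquad \E X_j=0,\quad \E X_jX_j^*=I_p .
\end{equation}
The coefficient matrix $\Theta$ and the covariance matrix
$\Sigma=\Gamma\Gamma^*$ are unknown. The $k\times n$ design
$D=(d_1,\dots,d_n)$ is known, nonrandom and of rank $k$. Put
$P=I_n-D^*(DD^*)^{-1}D$. The \emph{residual covariance matrix} is
\begin{equation}\label{S}
 S=\frac1N\,(x_1,\dots,x_n)\,P\,(x_1,\dots,x_n)^*,\qquad N=n-k .
\end{equation}
For $k=1$ and $d_j=1$ it is the unbiased sample covariance matrix. When the
$d_j$ indicate membership of $k$ groups, it is the pooled covariance matrix.
Tests about $\Sigma$ commonly use \emph{linear spectral statistics} (LSS)
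$\tr f(S)$. The likelihood ratio test of $\Sigma=I_p$, for instance,
corresponds to $f(x)=x-\log x-1$.

When $p$ is comparable to $n$, most limit theorems for LSS concern known means,
that is, the matrix
\begin{equation}\label{S0}
 S^0=\frac1N\sum_{j=1}^N\Gamma X_jX_j^*\Gamma^* ,
\end{equation}
written here for the first $N$ observations. The basic central limit theorem
(CLT) is due to Bai and Silverstein \cite{BS04}. Najim and Yao \cite{NY16}
allow general fourth moments, general $\Sigma$ and non-analytic $f$.
Populations without independent components are treated in
\cite{HLLZ19,LY18,YZ26}, and for some of them the fluctuations are of larger
order than one.

For Gaussian data, $S$ and $S^0$ have the same law. Zheng, Bai and Yao
\cite[Theorem 2.2]{ZBY15} showed that, for $k=1$, their LSS still obey the same
CLT when the components of $X_j$ are independent with four moments and $f$ is
analytic. They named this the \emph{substitution principle}. Pan \cite{Pan14}
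had computed the effect of centering for i.i.d.\ components with four moments.
For general $k$, the matrix $S$ is a separable covariance matrix. The CLT's of
\cite{BLP19,LYZ21} and, most generally, of Ren, Han, Yang and Chen
\cite{RHYC26} are therefore relevant to it. These again assume independent
components with four moments and an analytic $f$. Under heavy tails, Chen, Pan
and Wang \cite{CPW26} obtain an instance of the principle for one statistic of
the sample correlation matrix.

This paper shows that neither independence of the components nor a fourth
moment is needed, and identifies what is needed instead. We study the
difference
\[
 \Delta_n(f)=\tr f(S)-\tr f(S^0)
\]
on one and the same sample. If it tends to zero, every limit theorem for $S^0$,
Gaussian or not, passes to $S$ with no change in its parameters. The relevant
quantity is
\begin{equation}\label{delta}
 \delta_n=\max_{j\le n}\ \sup_{0\le A\le I_p}
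 \E\,\varphi\Big(\frac{X_j^*AX_j-\tr A}{n}\Big),
 \qquad \varphi(t)=\min(|t|,|t|^2).
\end{equation}
For smooth $f$ that is affine near infinity, we prove that
\[
 \E|\Delta_n(f)|\le C\{(k\delta_n)^{1/4}+k\delta_n\}
\]
for every population and every design. Conversely, for i.i.d.\ errors the
condition $k\delta_n\to0$ is necessary, whatever the design, already for
$f(x)=x$. For independent components with four moments the error is at most of
order $(k/n)^{1/2}$, and this order is attained.

The proof in \cite{ZBY15} also compares two matrices on the same sample. It
expands the resolvent in the centering term and finds the limit of each piece.
Here no limit is computed. We rotate $P$ into a coordinate projection and show
that the leading terms of the derivative cancel exactly. Several tools are
borrowed. The rank-one resolvent estimates are of the kind used in \cite{BS04},
and concentration of quadratic forms replaces independence as in
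\cite{BZ08,Yas16}. Testing an approximate integration by parts against a
function of the statistic is the device of Stein's method; see \cite{LP09} for
LSS. Non-analytic functions are handled by the Helffer--Sj\"ostrand formula, as
in \cite{NY16}.

Section~\ref{sec:one} states the one-sample results and Section~\ref{sec:two}
treats Fisher matrices. Section~\ref{sec:test} contains the applications, and
Section~\ref{sec:proofs} all the proofs. The Appendix evaluates the criterion
in examples.

\section{Substitution principle for the residual covariance matrix}
\label{sec:one}

All objects may depend on $n$, except the constant $K$ and the test functions.
\begin{description}
\item[\rm Assumption (a)] The vectors $X_1,\dots,X_n$ in $\RR^p$ or $\CC^p$ are
 independent, with $\E X_j=0$ and $\E X_jX_j^*=I_p$.
\item[\rm Assumption (b)] $p\ge2$, $K^{-1}\le p/n\le K$, $k\ge1$ and
 $N\ge n/K$.
\item[\rm Assumption (c)] The $p\times p$ matrix $\Gamma$ is nonrandom and
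 $\|\Gamma\|\le K$.
\end{description}
No convergence of $p/n$ or of the spectrum of $\Sigma$ is assumed. By
Lemma~\ref{lem:quad} below, $c/n\le\delta_n\le2K$ with $c=c(K)>0$. One further
assumption is used only to obtain the optimal rate.
\begin{description}
\item[\rm Assumption (d)] $\E|X_j^*AX_j-\tr A|^2\le K\tr AA^*$ for all $j$ and
 all $p\times p$ matrices $A$.
\end{description}
It holds for independent components with bounded fourth moments, and it implies
$\delta_n\le K^2/n$.

Let $\cF$ be the class of real functions $f\in C^\infty(\RR)$ that are affine
on some half-line $[t_0,\infty)$.

\begin{thm}\label{th:bound}
Let Assumptions (a)-(b)-(c) hold and let $f\in\cF$. There is a constant $C$,
depending only on $f$ and $K$, such that for every design
\begin{equation}\label{main}
 \E|\Delta_n(f)|\le C\{(k\delta_n)^{1/4}+k\delta_n\}.
\end{equation}
If Assumption (d) holds as well, then
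\begin{equation}\label{rate}
 \E|\Delta_n(f)|^2\le Ck/n .
\end{equation}
\end{thm}

The order in \eqref{rate} is attained (Example~\ref{ex:four}). We do not claim
that the exponent $1/4$ in \eqref{main} is optimal. The condition under which
\eqref{main} tends to zero, however, is exact.

To state this, recall that $h_j=1-P_{jj}$ is the leverage of observation $j$.
We say that the observations are \emph{ordered} if $h_1\ge\dots\ge h_n$. For
i.i.d.\ errors this is a relabelling that changes neither $S$ nor the law of
$S^0$. It rules out the trivial situation in which the design merely discards
the last $k$ observations, so that $S=S^0$.

\begin{thm}[Criterion for the substitution principle]\label{th:iff}
Let Assumptions (a)-(b) hold with $X_1,\dots,X_n$ identically distributed for
each $n$. Fix any sequence of designs, with the observations ordered. The
following statements are equivalent.
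\begin{enumerate}
\item[(i)] $k\delta_n\to0$.
\item[(ii)] $\E|\Delta_n(f)|\to0$ for every $f\in\cF$ and every sequence
 $\Gamma$ bounded in norm.
\item[(iii)] $\E|\tr S-\tr S^0|\to0$ for every sequence $\Gamma$ with
 $\|\Gamma\|\le1$.
\end{enumerate}
For real populations it suffices to consider real $\Gamma$.
\end{thm}

So the principle holds for all of $\cF$ once it holds for the trace, and the
design matters only through its rank.

When $k$ is bounded, (i) is equivalent to
\begin{equation}\label{wlln}
 (X_1^*A_nX_1-\tr A_n)/n\to0\ \text{ in probability, for all sequences }
 0\le A_n\le I_p .
\end{equation}
Indeed, the variables in \eqref{wlln} are centered and bounded below by $-K$,
so they converge in probability only if they converge in mean. For real
populations and convergent $p/n$, Yaskov \cite[Theorem 3.3]{Yas16} proved that
\eqref{wlln} is necessary and sufficient for the Mar\v{c}enko--Pastur law to
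hold for all orthogonal projections of the data of dimension proportional to
$n$. Thus the substitution principle, although it concerns the scale of the
CLT, needs exactly the hypothesis of the first-order limit.

The necessity in Theorem~\ref{th:iff} concerns convergence of $\Delta_n$ in
mean. Convergence in probability alone cannot force (i), because $X_j$ might
vanish with probability $1-n^{-2}$. The Appendix shows that the threshold
remains sharp in probability for power tails, and in distribution under four
moments.

The next theorem enlarges the class of test functions.

\begin{thm}[One-sample substitution principle]\label{th:sub}
Let Assumptions (a)-(b)-(c) hold and suppose $k\delta_n\to0$.
\begin{enumerate}
\item[(i)] If $k$ is bounded, then $\Delta_n(f)\to0$ in probability for every
 $f$ that is absolutely continuous on bounded subintervals of $[0,\infty)$ and
 has $f'\in L^1+L^\infty$. This includes all Lipschitz functions.
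\item[(ii)] Let $\cI\subset\RR$ be compact. Suppose that each neighborhood of
 $\cI$ contains the spectrum of $S^0$ with probability tending to one. Then the
 same is true of $S$, and $\Delta_n(f)\to0$ in probability for every $f$ that
 is $C^\infty$ on a neighborhood of $\cI$.
\end{enumerate}
\end{thm}

In either case, any joint limit law of the variables
$\tr f_l(S^0)-c_{n,l}$, $l=1,\dots,m$, with nonrandom $c_{n,l}$, is also the
limit law of $\tr f_l(S)-c_{n,l}$. With $k=1$, independent components and
analytic $f_l$, part (ii) gives the principle of \cite{ZBY15}. Their structural
conditions on $\Gamma$ play no role in the comparison.

Statistics with larger fluctuations tolerate more regressors. If
$\sigma_n\ge1$ and $k\delta_n=o(\sigma_n)$, then \eqref{main} gives
$\E|\Delta_n(f)|/\sigma_n\to0$ for $f\in\cF$. In particular, at the scale
$\sigma_n=\sqrt n$ that occurs for mixtures \cite{LY18}, substitution is valid
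for \emph{every} population as soon as $k=o(\sqrt n)$.

\section{Substitution principle for Fisher matrices of residuals}
\label{sec:two}

Take two independent samples of the form \eqref{model} with the same dimension
$p$. Their sizes, designs, covariance matrices and error laws may differ, and
are distinguished by subscripts $x$ and $y$. Set
\[
 F=S_xS_y^{-1},\qquad F^0=S_x^0(S_y^0)^{-1}.
\]

\begin{thm}[Two-sample substitution principle]\label{th:fisher}
Let both samples satisfy Assumptions (a)-(b)-(c), with
$k_x\delta_x+k_y\delta_y\to0$. Suppose that, for constants $0<c_1<c_2$, we have
$S_x^0\le c_2I_p$ and $c_1I_p\le S_y^0\le c_2I_p$ with probability tending to
one. Then
\[
 \tr f(F)-\tr f(F^0)\to0\quad\text{in probability}
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $S_x^0\ge c_1I_p$ with probability tending to one, and
 $f\in C^\infty(0,\infty)$;
\item[(ii)] $k_y$ is bounded, and $f\in C^\infty(\RR)$.
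\end{enumerate}
\end{thm}

Theorem 3.1 of \cite{ZBY15} treats $k_x=k_y=1$, $\Gamma_x=\Gamma_y$ and
independent components with four moments. For unequal covariance matrices in
the independent components model, see \cite{ZBY17}.

\section{Applications to tests on error covariance matrices}\label{sec:test}

\subsection{Testing a specified covariance matrix}

The likelihood ratio statistic for $H_0:\Sigma=I_p$ is
$L=\tr S-\log\det S-p$. Let $L^0$ be the same function of $S^0$.

\begin{thm}\label{th:lrt}
Let Assumptions (a)-(b)-(c) hold with $k\delta_n\to0$. Suppose that the
spectrum of $S^0$ lies in a fixed compact subset of $(0,\infty)$ with
probability tending to one. Then $L-L^0\to0$ in probability.

In particular, let the components of the $X_j$ be real and i.i.d., with a fixed
law of fourth moment $3+\beta$. Let $p/n\to y\in(0,1)$ and $k=o(n)$, and put
$y_N=p/N$. Then under $H_0$,
\begin{equation}\label{lrt}
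 \frac{L-p-(N-p-\frac12)\log(1-y_N)-\frac12\beta y_N}
 {\{-2\log(1-y_N)-2y_N\}^{1/2}}\ \Rightarrow\ \mathcal N(0,1).
\end{equation}
\end{thm}

The first assertion holds under alternatives too, and allows dependent
components. Whenever the centered $L^0$ has a continuous limit law, fitting the
regressors therefore has the same asymptotic effect on level and power as
losing $k$ observations. Formula \eqref{lrt} extends the real case of
\cite[Theorem 4.1]{ZBY15} from $k=1$ to $k=o(n)$.

\subsection{Comparing two covariance matrices}

Put $\rho=N_x/(N_x+N_y)$. The normalized likelihood ratio statistic for
$H_0:\Sigma_x=\Sigma_y$, with degrees of freedom as weights, is
\[
 L_2=\log\det\{\rho S_x+(1-\rho)S_y\}-\rho\log\det S_x-(1-\rho)\log\det S_y .
\]
Let $L_2^0$ be the same function of $S_x^0$ and $S_y^0$.

\begin{thm}\label{th:lrt2}
Under the conditions of Theorem~\ref{th:fisher}(i), $L_2-L_2^0\to0$ in
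probability, whether or not $H_0$ is true.
\end{thm}

\section{Proofs}\label{sec:proofs}

The lemmas are stated and proved in Section~\ref{sec:lemmas}; they do not
depend on the theorems. We write $\delta=\delta_n$, $\Delta=\Delta_n$ and
\[
 r_j=N^{-1/2}\Gamma X_j,\qquad R=(r_1,\dots,r_n),\qquad
 \Lambda=\E r_jr_j^*=\Sigma/N .
\]
Thus $\|\Lambda\|\le C/n$ and $\tr\Lambda\le C$. Let $e_1,\dots,e_n$ be the
standard basis of $\CC^n$, and let $P^0$ be the projection on the first $N$
coordinates. Since $DP=0$,
\[
 S=RPR^*,\qquad S^0=RP^0R^* .
\]
The symbol $\E_j$ denotes integration with respect to $r_j$ alone, and
$\var_jW=\E_j|W-\E_jW|^2$.

The variable $z$ is non-real and ranges over a fixed bounded set, and
$\eta=|\Im z|$. We write $a\lesssim b$ if $a\le C\eta^{-m}b$, where $m$ is an
absolute integer and $C$ depends only on $K$ and on that set.

We use the Helffer--Sj\"ostrand formula in the following form. For
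$g\in C_c^\infty(\RR)$ and any integer $m\ge1$ there is a compactly supported
function $\omega_g$ on $\CC$ such that
\begin{equation}\label{HS}
 g(\lambda)=\int_{\CC}\frac{\omega_g(z)}{\lambda-z}\,d^2z\quad(\lambda\in\RR),
 \qquad |\omega_g(z)|\le C\eta^m .
\end{equation}
Here $\pi\omega_g$ is the $\bar\partial$-derivative of an almost analytic
extension of $g$. The constant depends on $g$ only through its support and the
supremum norms of finitely many derivatives. By \eqref{HS}, a $\lesssim$-bound
for resolvents gives an ordinary bound for $g$.

\subsection{Proofs of Theorems~\ref{th:lrt} and \ref{th:lrt2}}

The first assertion of Theorem~\ref{th:lrt} is Theorem~\ref{th:sub}(ii) with
$f(x)=x-\log x-1$. In the special case, Assumption (d) gives $k\delta\to0$.
Under $H_0$, the extreme eigenvalues of $S^0$ converge to $(1\pm\sqrt y)^2$
\cite{BY93}. Finally, \eqref{lrt} with $L^0$ in place of $L$ is the known-mean
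CLT for sample size $N$; see \cite[Theorem 2.1 and Section 5.1]{ZBY15}, and
\cite{BJYZ09} for Gaussian data.

For Theorem~\ref{th:lrt2}, note that $L_2=\tr f_\rho(F)$ with
$f_\rho(x)=\log(\rho x+1-\rho)-\rho\log x$. On compact subsets of $(0,\infty)$,
each derivative of $f_\rho$ is bounded uniformly in $\rho\in[0,1]$. The
constants in the proof of Theorem~\ref{th:fisher}(i) depend on the test
function only through \eqref{HS}. That proof therefore applies to $f_\rho$.
\qed

\subsection{Proof of Theorem~\ref{th:bound}}

On $[0,\infty)$, a function in $\cF$ is the sum of an affine function and a
real $g\in C_c^\infty(\RR)$. Constants do not contribute to $\Delta$. It
suffices to treat $\id(x)=x$ and $g$.

\medskip\noindent\textbf{Step 1: the trace.}
The matrix $B=P-P^0$ is the difference of two projections of rank $k$, namely
$I-P^0$ and $I-P$. Hence $\tr B=0$, $|B_{jj}|\le1$, $\sum_j|B_{jj}|\le2k$ and
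$\tr B^2\le2k$. We have
\begin{equation}\label{U}
 \Delta(\id)=U_1+U_2,\qquad
 U_1=\sum_jB_{jj}(\|r_j\|^2-\tr\Lambda),\qquad
 U_2=2\sum_{i<j}\Re(B_{ij}r_j^*r_i).
\end{equation}
The summands of $U_2$ are orthogonal, and $\E|r_j^*r_i|^2=\tr\Lambda^2\le C/n$.
So $\E U_2^2\le Ck/n\le Ck\delta$.

Split the $j$th summand of $U_1$ according to the event $\Omega_j$ of
Lemma~\ref{lem:quad}, and center both parts. Estimating the first parts in
$L^2$ and the second parts in $L^1$, that lemma gives
$\E|U_1|\le C(\sqrt{k\delta}+k\delta)$. Under (d) we have directly
$\E U_1^2\le Ck/n$. This proves both claims for $f=\id$.

\medskip\noindent\textbf{Step 2: rotation of the design.}
The projections $P$ and $P^0$ have equal rank. So there is a Hermitian matrix
$H$ with $\|H\|\le\pi$ and $P=e^{iH}P^0e^{-iH}$. For $0\le\theta\le1$ put
\[
 P_\theta=e^{i\theta H}P^0e^{-i\theta H},\qquad
 V_\theta=-iP_\theta H(I-P_\theta),\qquad Z_\theta=RP_\theta .
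\]
Then $dP_\theta/d\theta=V_\theta+V_\theta^*$ and
$V_\theta^*R^*=V_\theta^*Z_\theta^*$. Therefore
\[
 \frac{d}{d\theta}\tr g(RP_\theta R^*)
 =2\Re\tr\{V_\theta^*Z_\theta^*\,g'(Z_\theta Z_\theta^*)R\}.
\]
Applying \eqref{HS} to $g'$ gives
\begin{equation}\label{path}
 \Delta(g)=2\Re\int_0^1\!\!\int_\CC\omega_{g'}(z)Y_\theta(z)\,d^2z\,d\theta,
 \qquad
 Y_\theta(z)=\tr\{V_\theta^*Z_\theta^*(Z_\theta Z_\theta^*-z)^{-1}R\}.
\end{equation}

\medskip\noindent\textbf{Step 3: proof of \eqref{main}.}
Let $\Psi=\max\{-1,\min(1,\Delta(g))\}$. This is a $1$-Lipschitz function of
$\Delta(g)$. Lemma~\ref{lem:one}(iii), applied to $P$ and to $P^0$, gives
$\var_j\Psi\le\var_j\Delta(g)\le C\delta$ for every $j$.

Multiply \eqref{path} by $\Psi$ and take expectations. Fubini's theorem applies
because $|Y_\theta(z)|\lesssim\sum_j\|r_j\|$. By Lemma~\ref{lem:key},
\[
 \E\varphi(\Delta(g))=\E\{\Psi\Delta(g)\}\le C(\sqrt{k\delta}+k\delta).
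\]
For any random variable $W$ we have
$\E|W|\le\{\E\varphi(W)\}^{1/2}+\E\varphi(W)$. This proves \eqref{main}.

\medskip\noindent\textbf{Step 4: proof of \eqref{rate}.}
Assume (d), so that $\delta\le C/n$. Step 3 with $\Psi=1$ gives
$|\E\Delta(g)|^2\le Ck/n$. By the Efron--Stein inequality, it remains to show
that
\begin{equation}\label{ES}
 \sum_{j=1}^n\E\var_j\Delta(g)\le Ck/n .
\end{equation}
We always have $\var_j\Delta(g)\le C/n$, which settles the $k$ terms with
$j>N$.

Fix $j\le N$ and write $r=r_j$. Let $\alpha,w,G_j,q$ be the quantities
\eqref{defs} for $P$, so that $\alpha^2=1-h_j$. Let $G_j^0$ and
$q^0=1+r^*G_j^0r$ be those for $P^0$. We claim that
\begin{equation}\label{varj}
 \var_j\Delta(g)\le C\epsilon_j/n,\qquad \epsilon_j=k/n+h_j+\|w\|^2 .
\end{equation}
Since $\E\|w\|^2\le Ch_j$ and $\sum_jh_j=k$, this implies \eqref{ES}. The claim
is already known if $\|w\|>1$, so suppose $\|w\|\le1$.

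By Lemma~\ref{lem:res}, both $q$ and $q^0$ lie in the half-plane
$\{t:\Im(zt)/\Im z\ge1\}$, whose distance from zero is $\eta/|z|$. Set
\[
 \Phi(z)=(q-q^0)M,\qquad M=\int_0^1\frac{dt}{tq+(1-t)q^0}.
\]
On that half-plane, $M$ is a bounded Lipschitz function of $(q,q^0)$, with both
constants $\lesssim1$. The function $\Phi$ is analytic and $e^\Phi=q/q^0$. By
\eqref{logder}, the difference $\tr(S-z)^{-1}-\tr(S^0-z)^{-1}$ equals
$-\Phi'(z)$ plus a term that does not involve $r$. With $d=\E_j(q-q^0)$, the
decomposition $\Phi=(q-q^0-d)M+dM$ yields
\begin{equation}\label{Phi}
 \var_j\Phi\lesssim\var_j(q-q^0)+|d|^2(\var_jq+\var_jq^0).
\end{equation}
Now
\[
 q-q^0=r^*Ar+\alpha(w^*G_jr+r^*G_jw)+w^*G_jw,\qquad A=(G_j-G_j^0)-h_jG_j .
\]
The matrix $G_j-G_j^0$ has rank at most $2k+2$ and norm at most $2/\eta$. Hence
$\tr AA^*\lesssim k+nh_j$ and $|\tr\Lambda A|\lesssim k/n+h_j$. Using (d) and
$\|\Lambda\|\le C/n$, we obtain
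\[
 \var_j(q-q^0)\lesssim\epsilon_j/n,\qquad |d|^2\lesssim\epsilon_j,\qquad
 \var_jq+\var_jq^0\lesssim1/n .
\]
So \eqref{Phi} gives $\var_j\Phi\lesssim\epsilon_j/n$. Cauchy's formula on the
circle of radius $\eta/2$ about $z$, with Minkowski's inequality, gives the
same bound for $\Phi'$. Then \eqref{HS} gives \eqref{varj}. \qed

\subsection{Proof of Theorem~\ref{th:iff}}

Theorem~\ref{th:bound} shows that (i) implies (ii), and (ii) contains (iii).
Assume (iii). Choose $0\le A\le I_p$ such that the i.i.d.\ centered variables
\[
 t_j=(X_j^*AX_j-\tr A)/n
\]
satisfy $\E\varphi(t_1)\ge\delta/2$. For a real population, replacing $A$ by
its real part does not change $t_j$. Take $\Gamma=A^{1/2}$. Then in \eqref{U}
we have $U_1=(n/N)\sum_jB_{jj}t_j$.

We first isolate $U_1$ by a resampling argument familiar from decoupling theory
(cf.\ \cite{Kwa87}). Replace each $X_j$, independently and with probability
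$1/2$, by an independent copy. Let $\widetilde\Delta$ be the resulting value of
$\Delta(\id)$. It has the same law as $\Delta(\id)$, and
\[
 \E(\widetilde\Delta\mid X_1,\dots,X_n)=\tfrac12U_1+\tfrac14U_2 .
\]
Thus $U_1=4\E(\widetilde\Delta\mid X_1,\dots,X_n)-\Delta(\id)$, and
$\E|U_1|\le5\E|\Delta(\id)|\to0$.

The leverages are decreasing and sum to $k$, so $\sum_{j>N}h_j\le k^2/n$. For
$j>N$ we have $B_{jj}=1-h_j\in[0,1]$, and these $k$ numbers have sum at least
$kN/n\ge k/K$. It follows that
\begin{equation}\label{J}
 J=\{j>N:B_{jj}\ge1/(2K)\}\quad\text{satisfies}\quad |J|\ge k/(2K).
\end{equation}
The Marcinkiewicz--Zygmund inequality states that
$\E|\sum W_j|\ge c\,\E(\sum W_j^2)^{1/2}$ for independent centered real $W_j$,
with an absolute $c>0$. Hence $W=(\sum_{j\in J}t_j^2)^{1/2}$ satisfies
$\E W\to0$.

Put $a=\E\min(1,t_1^2)$. Since $1-e^{-x}\ge\min(1,x)/2$ for $x\ge0$,
\[
 \E e^{-W^2}=(\E e^{-t_1^2})^{|J|}\le e^{-|J|a/2}.
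\]
The left side tends to one, so $|J|a\to0$. Next restrict $W$ to the disjoint
events on which exactly one $|t_j|$, $j\in J$, exceeds one. As
$\PP(|t_1|>1)\le a$, this gives
\[
 \E W\ge|J|\,\E(|t_1|\one_{\{|t_1|>1\}})\,(1-|J|a).
\]
Therefore $|J|\E\varphi(t_1)\to0$, and (i) follows from \eqref{J}. \qed

\subsection{Proof of Theorem~\ref{th:sub}}

(i) Let $\nu(t)$ be the number of eigenvalues of $RR^*$ above $t$ minus the
number of eigenvalues of $S$ above $t$. Define $\nu^0(t)$ likewise with $S^0$.
Both $RR^*-S$ and $RR^*-S^0$ are nonnegative and of rank at most $k$. By
interlacing, $0\le\nu,\nu^0\le k$. Moreover
\[
 \Delta(f)=\int_0^\infty f'(t)\{\nu^0(t)-\nu(t)\}\,dt .
\]
In particular $|\Delta(f)|\le k\|f'\|_{L^1}$. If $f'\in L^1$, we approximate it
in $L^1$ by smooth compactly supported functions and use \eqref{main} to
conclude that $\Delta(f)\to0$ in probability.

For bounded $f'$, it remains to control the integral over $[t_0,\infty)$ for
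large $t_0$. The function $(x-t_0)_+=x-\min(x,t_0)$ is covered by the cases
already proved. So for fixed $t_0$,
\[
 \int_{t_0}^\infty|\nu^0-\nu|\le2\int_{t_0}^\infty\nu^0-\Delta((x-t_0)_+)
 \le\frac2{t_0}\int_0^\infty t\,\nu^0(t)\,dt+o_p(1).
\]
Finally,
\[
 2\int_0^\infty t\,\nu^0(t)\,dt=\tr(RR^*)^2-\tr(S^0)^2
 \le2\sum_{j>N}r_j^*S^0r_j+\Big(\sum_{j>N}\|r_j\|^2\Big)^2 .
\]
This is bounded in probability, because $k$ is bounded, $\E\|r_j\|^2\le C$ and
$\E r_j^*S^0r_j=N\tr\Lambda^2\le C$ for $j>N$. Let $n\to\infty$ and then
$t_0\to\infty$.

(ii) We detect outliers with a smooth statistic, as Haagerup and
Thorbj{\o}rnsen \cite{HT05} do. Given an open set $O\supset\cI$, choose
$\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near $\cI$. Then
$1-\chi\in\cF$, and $\tr(1-\chi)(S^0)=0$ with probability tending to one. By
\eqref{main}, $\tr(1-\chi)(S)\to0$ in probability. An eigenvalue of $S$ outside
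$O$ would make this trace at least one. This proves the first claim.

Now take $O$ inside the domain of $f$. With probability tending to one, both
spectra lie in the interior of $\{\chi=1\}$. On that event
$\Delta(f)=\Delta(\chi f)$, and \eqref{main} applies. \qed

\subsection{Proof of Theorem~\ref{th:fisher}}

By Theorem~\ref{th:sub}(ii), with probability tending to one $S_x$ and $S_y$
obey the bounds assumed for $S_x^0$ and $S_y^0$, with $c_1/2$ and $2c_2$ in
place of $c_1$ and $c_2$. All spectra below then lie in a fixed compact subset
of the domain of $f$. So we may assume $f\in C_c^\infty(\RR)$.

Condition on the second sample. On the event $S_y\ge(c_1/2)I_p$, apply
\eqref{main} to the first sample with $\Gamma=S_y^{-1/2}\Gamma_x$. The constant
is uniform in this matrix, and we obtain
\[
 \tr f(S_xS_y^{-1})-\tr f(S_x^0S_y^{-1})\to0\quad\text{in probability}.
\]
For $0\le t\le1$ put $W_t=S_x^0+tI_p$ and
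$d(t)=\tr f(W_tS_y^{-1})-\tr f(W_t(S_y^0)^{-1})$. We must show that
$d(0)\to0$ in probability.

Fix $t>0$, or $t=0$ in case (i), and condition on the first sample. The
eigenvalues of $W_tS_y^{-1}$ are the reciprocals of those of
$W_t^{-1/2}S_yW_t^{-1/2}$, and similarly for $S_y^0$. Apply \eqref{main} to the
second sample with $\Gamma=W_t^{-1/2}\Gamma_y$, using a function in $\cF$ that
equals $f(1/x)$ on the relevant compact subset of $(0,\infty)$. This gives
$d(t)\to0$ in probability, and settles case (i).

In case (ii), the matrix $E=S_y^{-1}-(S_y^0)^{-1}$ has rank at most $2k_y$ and
bounded norm. Its trace norm is therefore bounded. With
$B_\theta=(S_y^0)^{-1}+\theta E$,
\[
 d(t)=\int_0^1\tr\{f'(W_t^{1/2}B_\theta W_t^{1/2})\,W_t^{1/2}EW_t^{1/2}\}\,
 d\theta .
\]
We have $\|W_t^{1/2}-W_0^{1/2}\|\le\sqrt t$. By Fourier inversion, $f'$ is
Lipschitz for the operator norm on Hermitian matrices. So
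$|d(t)-d(0)|\le C\sqrt t$ with probability tending to one. Let $n\to\infty$ and
then $t\to0$. \qed

\subsection{Technical lemmas}\label{sec:lemmas}

Assumptions (a)-(b)-(c) are in force. Put
\[
 \xi_j(A)=r_j^*Ar_j-\tr\Lambda A,\qquad
 \Omega_j=\{\|r_j\|^2\le\tr\Lambda+1\}.
\]

\begin{lem}\label{lem:quad}
We have $c/n\le\delta\le2K$ with $c=c(K)>0$. For every nonrandom complex matrix
$A$ with $\|A\|\le1$,
\[
 \E\{(1+\|r_j\|^2)\one_{\Omega_j^c}\}
 +\E\{|\xi_j(A)|\one_{\Omega_j^c}\}
 +\E\{|\xi_j(A)|^2\one_{\Omega_j}\}\le C\delta .
\]
\end{lem}

\begin{proof}
The upper bound on $\delta$ follows from $\varphi(t)\le|t|$. For the lower
bound, let $\Pi$ be a Haar distributed projection of rank
$l=\lfloor p/2\rfloor$ in $\CC^p$, and fix $x\in\CC^p$. Then $x^*\Pi x$ is
$\|x\|^2$ times a Beta$(l,p-l)$ variable. That Beta law is log-concave with
variance at least $c/p$, so its density is at most $C\sqrt p$.

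If $\|x\|^2\ge l/2$, the density of $x^*\Pi x$ is thus at most $C/\sqrt p$. If
$\|x\|^2<l/2$, then $|x^*\Pi x-l|\ge l/2$. In both cases
$|x^*\Pi x-\tr\Pi|\ge c\sqrt p$ with probability at least $1/2$, for a small
absolute $c>0$. Taking $x=X_1$ and averaging over $\Pi$ gives
$\delta\ge\frac12\varphi(c\sqrt p/n)\ge c'/n$.

For the last claim, note that $\varphi(s+t)\le4\{\varphi(s)+\varphi(t)\}$ and
$\varphi(\lambda t)\le\max(1,|\lambda|^2)\varphi(t)$. The matrix
$\Gamma^*A\Gamma$ is a linear combination, with bounded coefficients, of four
matrices between $0$ and $I_p$. Hence $\E\varphi(\xi_j(A))\le C\delta$. On
$\Omega_j^c$ we have $\xi_j(I)>1$, so $1+\|r_j\|^2\le C\varphi(\xi_j(I))$. This
bounds the first term. The inequality $|\xi_j(A)|\le\|r_j\|^2+\tr\Lambda$ then
bounds the second. It also shows that $\xi_j(A)$ is bounded on $\Omega_j$,
where consequently $|\xi_j(A)|^2\le C\varphi(\xi_j(A))$.
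\end{proof}

\begin{lem}\label{lem:res}
Let $W,M$ be nonnegative definite matrices, $G=(W-z)^{-1}$ and
$q(z)=1+\tr MG$. Then
\[
 \frac{\Im(zq)}{\Im z}\ge1,\qquad \frac1{|q|}\le\frac{|z|}\eta,\qquad
 \frac{|q'|}{|q|}\le\frac{\tr MGG^*}{|q|}\le\frac1\eta .
\]
\end{lem}

\begin{proof}
Write $q=1+\int(\lambda-z)^{-1}d\mu(\lambda)$ with a positive measure $\mu$ on
$[0,\infty)$. Then
\[
 \frac{\Im(zq)}{\Im z}=1+\int\frac{\lambda\,d\mu}{|\lambda-z|^2},\qquad
 \frac{\Im q}{\Im z}=\int\frac{d\mu}{|\lambda-z|^2}=\tr MGG^*\ge|q'| .
\]
All three claims follow.
\end{proof}

In the last two lemmas, $P$ denotes any nonrandom orthogonal projection of rank
$n-k$ in $\CC^n$, and $h_j=1-P_{jj}$. Put
\[
 Z=RP,\qquad G=(ZZ^*-z)^{-1},\qquad T=I_n-Z^*GZ .
\]
For a given $j$, let $\alpha=P_{jj}^{1/2}$ and $u=Pe_j/\alpha$, with $u=0$ if
$\alpha=0$. Define
\begin{equation}\label{defs}
\begin{gathered}
 Z_j=R(P-uu^*),\qquad G_j=(Z_jZ_j^*-z)^{-1},\qquad \tau_j=\tr\Lambda G_j,
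 \qquad w=\sum_{i\ne j}u_ir_i,\\
 s=Ru=\alpha r_j+w,\qquad q=1+s^*G_js,\qquad
 \gamma=\frac{s^*G_jr_j-\alpha\tau_j}{q}.
\end{gathered}
\end{equation}
The projection $P-uu^*$ annihilates $e_j$. Hence $Z_j$, $G_j$, $\tau_j$ and $w$
do not involve $r_j$. Since the $r_i$ are independent and centered,
$\E\|w\|^2\le h_j\tr\Lambda$. The singular value decomposition gives
$\|T\|+\|Z_j^*G_j\|\lesssim1$, however large $\|R\|$ may be.

\begin{lem}\label{lem:one}
For every $j$, almost surely:
\begin{enumerate}
\item[(i)] $Z^*Gr_j-\tau_jTPe_j
 =(1-\alpha\gamma)Z_j^*G_jr_j+\gamma\,(u-Z_j^*G_jw)$;
\item[(ii)] $|\E_j\gamma|+\E_j|\gamma|^2\lesssim\delta$;
\item[(iii)] $\var_j\tr g(ZZ^*)\le C\delta$ for $g\in C_c^\infty(\RR)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $r=r_j$ and $\Omega=\Omega_j$. If $\alpha=0$, then $Z=Z_j$ and
$\gamma=0$, and all claims are trivial. Let $\alpha>0$, so that $u$ is a unit
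vector.

(i) We have $Z=Z_j+su^*$ and $Z_ju=0$. Hence $Zu=s$ and
$ZZ^*=Z_jZ_j^*+ss^*$. The Sherman--Morrison formula gives
\begin{equation}\label{logder}
 G=G_j-q^{-1}G_jss^*G_j,\qquad \tr G=\tr G_j-q'/q .
\end{equation}
In particular $Gs=G_js/q$ and $s^*G=s^*G_j/q$. Therefore
\begin{align*}
 Z^*Gr&=Z_j^*Gr+u\,s^*Gr=Z_j^*G_jr+\frac{s^*G_jr}{q}\,(u-Z_j^*G_js),\\
 TPe_j&=\alpha(u-Z^*Gs)=\frac\alpha q\,(u-Z_j^*G_js).
\end{align*}
Subtract $\tau_j$ times the second line from the first, and insert
$s=\alpha r+w$.

(ii) Let $b=1/\E_jq$, where $\E_jq=1+\tr(ww^*+\alpha^2\Lambda)G_j$. Apply
Lemma~\ref{lem:res} with $M=ss^*$ and with $M=ww^*+\alpha^2\Lambda$. This gives
\begin{equation}\label{basic}
 |q|^{-1}+|q|^{-1}\|G_js\|+|b|+|b|\,\|G_jw\|\lesssim1 .
\end{equation}
Since $G_j$ is normal, the same holds with $G_j^*$. With $\xi=\xi_j(G_j)$, put
\[
 \zeta=bq-1=b(\alpha^2\xi+\alpha w^*G_jr+\alpha r^*G_jw),\qquad
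 \gamma_0=b(\alpha\xi+w^*G_jr).
\]
Then $\gamma=\gamma_0/(1+\zeta)$ and $\E_j\gamma_0=0$. For a fixed vector $v$
we have $\E|v^*r|^2\le C\|v\|^2/n\le C\|v\|^2\delta$. Together with
\eqref{basic} and Lemma~\ref{lem:quad}, this shows that
\begin{equation}\label{small}
 \E_j\{(|\zeta|^2+|\gamma_0|^2)\one_\Omega\}\lesssim\delta .
\end{equation}
Let $\cG=\Omega\cap\{|\zeta|\le1/2\}$. The norm $\|r\|$ is bounded on $\Omega$.
So \eqref{small}, Chebyshev's inequality and Lemma~\ref{lem:quad} give
\begin{equation}\label{bad}
 \E_j\{(1+\|r\|^2)\one_{\cG^c}\}\lesssim\delta .
\end{equation}
On $\cG$ we have $|\gamma|\le2|\gamma_0|$ and
$|\gamma-\gamma_0|\le2|\gamma_0\zeta|$. Everywhere, \eqref{basic} gives
$|\gamma|\lesssim1+\|r\|$ and $|\gamma_0|\lesssim1+\|r\|^2$. Using
\eqref{small} on $\cG$ and \eqref{bad} on $\cG^c$, we get
$\E_j|\gamma|^2\lesssim\delta$ and
$|\E_j\gamma|\le\E_j|\gamma-\gamma_0|\lesssim\delta$.

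(iii) By \eqref{logder}, $-\tr G$ differs by a term not involving $r$ from
\[
 \frac{q'}q-\frac{(\E_jq)'}{\E_jq}=\frac{\zeta'}{1+\zeta}.
\]
The modulus of this expression is at most $2/\eta$ everywhere, by
Lemma~\ref{lem:res}, and at most $2|\zeta'|$ on $\cG$. The event $\Omega$ does
not depend on $z$. So Cauchy's formula on a circle of radius $\eta/2$ turns
\eqref{small} into $\E_j(|\zeta'|^2\one_\Omega)\lesssim\delta$. With
\eqref{bad}, we conclude that $\var_j\tr G\lesssim\delta$. Now use \eqref{HS}
and Minkowski's inequality.
\end{proof}

For real Gaussian data and real $P$, the matrices $RP$ and $R(I-P)$ are
independent, so the variable $Y$ below has mean zero. The last lemma is what
remains of this fact in general.

\begin{lem}\label{lem:key}
Let $V$ be a nonrandom matrix with $V=PV(I-P)$ and $\|V\|\le\pi$, and put
$Y=\tr(V^*Z^*GR)$. Let $\Psi$ be a function of $r_1,\dots,r_n$ such that
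$|\Psi|\le1$ and $\var_j\Psi\le C_0\delta$ almost surely for all $j$. Then
\[
 |\E(\Psi Y)|\lesssim(1+\sqrt{C_0})(\sqrt{k\delta}+k\delta).
\]
\end{lem}

\begin{proof}
Let $v_j=Ve_j$, so that $Y=\sum_jv_j^*Z^*Gr_j$. As $V=V(I-P)$,
\begin{equation}\label{vj}
 \|v_j\|\le\pi\sqrt{h_j},\qquad \sum_j\|v_j\|\le\pi\sqrt{nk}.
\end{equation}
Since $PV^*=0$, we have the exact cancellation
\[
 \sum_jv_j^*TPe_j=\tr(V^*TP)=\tr(TPV^*)=0 .
\]
Subtract $\tau=\tr\Lambda G$ times this sum from $Y$, and apply
Lemma~\ref{lem:one}(i). Writing $\alpha_j,\gamma_j,u^{(j)},w^{(j)}$ for the
quantities attached to the index $j$, we obtain
\begin{equation}\label{Y}
 Y=\sum_j(\ell_j-\alpha_j\gamma_j\ell_j+\gamma_j\kappa_j)
 +\sum_j(\tau_j-\tau)\,v_j^*TPe_j,
\end{equation}
where
\[
 \ell_j=v_j^*Z_j^*G_jr_j,\qquad
 \kappa_j=v_j^*u^{(j)}-v_j^*Z_j^*G_jw^{(j)} .
\]

The matrix $G_j-G$ has rank at most one and norm at most $2/\eta$. So
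$|\tau_j-\tau|\lesssim1/n$. By \eqref{vj}, the modulus of the last sum in
\eqref{Y} is $\lesssim\sqrt{k/n}\lesssim\sqrt{k\delta}$.

Next, $\E_j\ell_j=0$ and $\E_j|\ell_j|^2\lesssim\|v_j\|^2/n$. The
Cauchy--Schwarz inequality and Lemma~\ref{lem:one}(ii) give
\begin{align*}
 |\E_j(\Psi\ell_j)|&\le(\var_j\Psi\cdot\E_j|\ell_j|^2)^{1/2}
   \lesssim\sqrt{C_0}\,\|v_j\|\sqrt{\delta/n},\\
 \E_j|\gamma_j\ell_j|&\lesssim\|v_j\|\sqrt{\delta/n},\\
 |\E_j(\Psi\gamma_j)|&\le|\E_j\gamma_j|
   +(\var_j\Psi\cdot\E_j|\gamma_j|^2)^{1/2}\lesssim(1+\sqrt{C_0})\,\delta .
\end{align*}
By \eqref{vj}, the first two lines contribute
$\lesssim(1+\sqrt{C_0})\sqrt{k\delta}$ after summation over $j$. As $\kappa_j$
does not involve $r_j$, it remains to prove that
$\sum_j\E|\kappa_j|\lesssim k$.

For the second part of $\kappa_j$ we have
$\E|v_j^*Z_j^*G_jw^{(j)}|\lesssim\|v_j\|\,\E\|w^{(j)}\|\lesssim h_j$, and
$\sum_jh_j=k$. For the first part, at most $2k$ indices have $h_j>1/2$, and for
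each of them $|v_j^*u^{(j)}|\le\pi$. For the other indices, $V^*P=V^*$ gives
$|v_j^*u^{(j)}|=|V_{jj}|/\alpha_j\le\sqrt2|V_{jj}|$. Finally,
$\sum_j|V_{jj}|$ is at most the trace norm of $V$. This is at most $\pi k$,
because $V$ has rank at most $k$.
\end{proof}

\appendix
\section{Complements on the criterion of Theorem~\ref{th:iff}}

In these examples the errors are i.i.d.\ and the observations are ordered.

\begin{example}[Heavy tails]
Let the components of $X_1$ be i.i.d.\ with a fixed law, and put
$\varepsilon=|X_{11}|^2-1$. The off-diagonal part of $X_1^*AX_1$ has second
moment at most $2p$ when $0\le A\le I_p$. In the diagonal part, split each
$|X_{i1}|^2-1$ according to whether its modulus exceeds $n$, and center both
pieces. This gives
\[
 \delta_n\le C\{n^{-1}+\E\min(|\varepsilon|,\varepsilon^2/n)\}.
\]
By dominated convergence, $\delta_n\to0$. So for bounded $k$ a finite variance
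is enough.

Suppose now that $\PP(|X_{11}|>t)\asymp t^{-a}$ as $t\to\infty$, with $2<a<4$.
The bound becomes $\delta_n\le Cn^{1-a/2}$. Conversely,
\begin{equation}\label{tail}
 \delta_n\ge\PP(\|X_1\|^2>n+2p)\ge\PP\Big(\max_i|X_{i1}|^2>n+2p\Big)
 \ge cn^{1-a/2}.
\end{equation}
The criterion is therefore $k=o(n^{a/2-1})$.

This threshold is also sharp for convergence in probability. Let $\Gamma=I_p$
and $k=o(n)$, and suppose $\tr S-\tr S^0\to0$ in probability. In \eqref{U} we
have $\E U_2^2\to0$, so $U_1\to0$ in probability. Let $(X_j')$ be an
independent copy of the sample. L\'evy's inequality for the largest of
independent symmetric summands, together with \eqref{J}, gives
$k\,\PP(\|X_1\|^2-\|X_1'\|^2>n)\to0$. As $\PP(\|X_1'\|^2\le2p)\ge1/2$,
\eqref{tail} yields $kn^{1-a/2}\to0$.
\end{example}

\begin{example}[Elliptical populations]
Let $X_1=\varrho\sqrt p\,U$, where $U$ is uniform on the unit sphere of
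$\RR^p$ and $\varrho$ is independent of $U$ with $\E\varrho^2=1$. Then
\[
 X_1^*AX_1-\tr A=(\varrho^2-1)\,pU^*AU+(pU^*AU-\tr A).
\]
For $0\le A\le I_p$, the first term has modulus at most $p|\varrho^2-1|$, and
the second is centered with variance at most $2p$. Combining this with the
choice $A=I_p$ and Lemma~\ref{lem:quad}, we find
\[
 \delta_n\asymp n^{-1}+\E\varphi(\varrho^2-1).
\]
For $k=1$ the criterion holds exactly when $\varrho\to1$ in probability. If
$\var(\varrho^2)=O(1/p)$, as in \cite{HLLZ19}, it is $k=o(n)$.
\end{example}

\begin{example}[Sharpness under four moments]\label{ex:four}
Take real Gaussian data, a real design and $\Gamma=I_p$. Then
\[
 \E\Delta_n(\id)^2=\frac{2p}{N^2}\tr(P-P^0)^2
 =\frac{4p}{N^2}\sum_{j>N}P_{jj}\ge\frac{4k}{K^2n}.
\]
So the order in \eqref{rate} cannot be improved.

Nor can $k=o(n)$ be relaxed if one only asks for equal limit laws. Let the
components be independent symmetric signs and $\Gamma=I_p$. Let the design
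consist of $k=n/l$ groups of a fixed size $l\ge2$. Then $\tr S^0=p$ exactly. On
the other hand, $N(\tr S-p)$ is a sum of $pk$ independent copies of
$1-l\bar X^2$, where $\bar X$ is the average of $l$ signs. This variable has
mean zero and variance $2(1-1/l)$. If $p/N\to y$, it follows that
$\tr S-p\Rightarrow\mathcal N(0,2y/l)$. The limit laws differ, however small
the fixed ratio $k/n=1/l$ is.
\end{example}

\end{document}
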